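# A SHORT PROOF OF THE STRUCTURE THEOREM FOR OPTIMAL TRANSPORTATION NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Buttazzo and Stepanov on optimal transportation networks in a bounded convex domain. Such a network is an Ahlfors regular finite tree with only triple branching points, each endpoint receives a definite amount of mass, and the generalized curvature is a measure. The original theorem concerns two distinct planar densities in $L^p$, $p>4/3$. Our proof of these properties works in every dimension $n\ge2$, for any two distinct finite measures that give no mass to the optimal network. Rescaling the competitors produces a Lagrange multiplier for the length constraint, and a fine corrugation of the network shows that the multiplier is positive. The structure of the network then follows by elementary comparisons.

## 1. Introduction

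Consider a city occupying a bounded open convex set $\Omega\subset\mathbb R^n$, whose residents and workplaces are distributed according to finite nonnegative Borel measures $\varphi^+$ and $\varphi^-$ on $\bar\Omega$. A network is a *continuum* $\Sigma\subset\bar\Omega$, that is, a nonempty compact connected set. Riding is free and walking is charged by distance, so a trip from $x$ to $y$ costs
$$d_\Sigma(x,y):=\min\{|x-y|,\ \operatorname{dist}(x,\Sigma)+\operatorname{dist}(y,\Sigma)\}.$$
A finite nonnegative measure $\gamma$ on $\bar\Omega\times\bar\Omega$ is an *admissible plan* if its marginals satisfy
$$\pi^+_\#\gamma-\pi^-_\#\gamma=\varphi^+-\varphi^-\quad\text{on }\bar\Omega\setminus\Sigma. \tag{1}$$
Write $MK(\varphi^+,\varphi^-,\Sigma)$ for the least value of $\int d_\Sigma\,d\gamma$ over these plans. Given $\alpha>0$, we study an arbitrary solution $\Sigma_{opt}$ of the problem
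$$\min\{MK(\varphi^+,\varphi^-,\Sigma):\ \Sigma\subset\bar\Omega\text{ a continuum},\ \mathcal H^1(\Sigma)\le\alpha\}. \tag{2}$$
For $\varphi^-=0$ this is the average distance problem of [4].

Let $\psi$ be the measure on $\Sigma_{opt}$ that records where passengers board and alight (see Section 3). The structure theorem of Buttazzo and Stepanov [5] states that, if $n=2$, $\varphi^+\neq\varphi^-$ and $\varphi^\pm\in L^p(\Omega)$ with $p>4/3$, then:

- (a) $\Sigma_{opt}$ has length exactly $\alpha$;
- (b) it contains no simple closed curve, and its complement is connected;
- (c) its noncut points are atoms of $\psi$ with masses bounded away from zero, so they are finite in number;
- (d) it has finitely many branching points, all of order three;
- (e) its generalized mean curvature $H$ is a measure, and $H\ll\psi$;
- (f) $H$ gives no mass to the branching points;
- (g) $\Sigma_{opt}$ is Ahlfors regular.

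These are Theorems 5.1, 6.1, 7.1, 8.1, 9.1 and Propositions 9.1, 10.1 of [5], where $\Omega$ is also assumed convex. We prove (a)–(e) and (g) assuming only
$$n\ge2,\qquad\varphi^+\ne\varphi^-,\qquad\varphi^\pm(\Sigma_{opt})=0, \tag{3}$$
and we prove (f) when, in addition, $n=2$ or $\varphi^\pm\ll\mathcal L^n$. The last condition in (3) is automatic for absolutely continuous measures, so the whole theorem is recovered, with no assumption on $p$.

The hardest step in [5] is a planar argument showing that $\psi$ has an atom. In higher dimensions, Paolini and Stepanov [14] excluded loops, and Stepanov [15] derived the remaining topological properties assuming that an atom exists. Lu and Slepčev [11] treated the problem in which length is penalized rather than constrained.

The closest works are those of O'Brien, Kobayashi and Kim [13] and of O'Brien [12]. They obtain atoms from the nonvanishing of the first variation of the average distance, which they call the barycentre field. The first paper treats certain powers of the distance. The second treats a class of costs including the linear one, in all dimensions, for measures with $\mu(B_r(x))=o(r)$ at every $x$. It compares two noncut points to produce an atom, and then appeals to [15]. Its density assumption forces $\mu$ to vanish on sets of finite length, but excludes some data allowed in [5], such as the planar density $|x|^{-1}$. We consider only the linear cost.

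Our proof needs no preliminary atom, no estimate of the gain from an added segment, no study of noncut points in general continua, and no separate argument for loops. It has three parts.

1. Dilating a competitor back to length $\alpha$ shows that length has a first order price $\lambda$, given by an explicit formula.
2. If $\lambda$ were zero, a corrugation of wavelength of order $\delta$ and amplitude of order $\delta^2$ would improve the network. Hence $\lambda>0$.
3. A small removable piece of the network must therefore carry $\psi$-mass at least $\lambda-o(1)$. As a result, an exhaustion of the network by finite trees stops after finitely many steps.

No result about optimal networks is used without proof, but several ideas are borrowed. The reduction to the average distance comes from [5, 15], and the Steiner replacement from [5]. Delattre and Fischer [6] obtained a positive multiplier for parametrized curves with quadratic cost. We follow them and [13] in using translations to prove uniqueness of projections, and the use of a dilation to free length also appears in [6]. The Euler equation of the penalized problem is in [3]. Second order instability of smooth stationary curves is known in statistics [7, 9]. To our knowledge, the corrugation of an arbitrary continuum in Section 5 and the direct passage to a finite tree in Section 6 are new for this problem.

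## 2. Preliminaries on connected sets

We use the following classical facts.

- (i) Every connected set $U\subset\mathbb R^n$ satisfies $\mathcal H^1(U)\ge\operatorname{diam}U$.
- (ii) A continuum of finite length is a Lipschitz image of $[0,1]$. In particular it is rectifiable, locally connected and arcwise connected ([1], [10, §50]).
- (iii) If continua $\Sigma_j$ converge to $\Sigma$ in the Hausdorff distance $d_H$, then $\mathcal H^1(\Sigma)\le\liminf_j\mathcal H^1(\Sigma_j)$ (Gołąb's theorem, see [1]).
- (iv) Let $\Sigma$ be a continuum of finite length with approximate unit tangent $\tau$, and let $\Phi:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Then $\partial_\tau\Phi$ exists $\mathcal H^1$-a.e. on $\Sigma$, and $\mathcal H^1(\Phi(\Sigma))\le\int_\Sigma|\partial_\tau\Phi|\,d\mathcal H^1$ (the area formula, [2, §2.11]).

Since $2|v||v+w|\le|v|^2+|v+w|^2$, we have
$$|v+w|\le|v|+\frac{v}{|v|}\cdot w+\frac{|w|^2}{2|v|}\qquad(v\ne0). \tag{4}$$
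For a Lipschitz vector field $X$, put $\operatorname{div}^\Sigma X:=\tau\cdot\partial_\tau X$. Then (iv) and (4) give
$$\mathcal H^1\big((\mathrm{id}+X)(\Sigma)\big)\le\mathcal H^1(\Sigma)+\int_\Sigma\operatorname{div}^\Sigma X\,d\mathcal H^1+\tfrac12\operatorname{Lip}(X)^2\,\mathcal H^1(\Sigma). \tag{5}$$

A *finite tree* is a set built from a point by attaching finitely many arcs in succession, each meeting the preceding union exactly in one of its two ends. The *order* of a point of a finite tree is the number of branches issuing from it. Points of order one are *endpoints*, and points of order at least three are *branching points*.

A finite tree contains no simple closed curve and has finitely many endpoints and branching points. Unless it is a single point, its *noncut points*, those whose removal leaves it connected, are exactly its endpoints. It is compact, contractible and locally contractible, so its complement in $\mathbb R^n$, $n\geq 2$, is connected by Alexander duality [8, §3.3].

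## 3. Auxiliary constructions

From now on we assume (3) and write $\Sigma:=\Sigma_{opt}$.

We first recall why an optimal plan exists. Equalize the masses of $\varphi^\pm$ by adding to the lighter one a point mass on $\Sigma$. The cost $d_\Sigma$ is a continuous pseudodistance. Kantorovich–Rubinstein duality [16, Chapter 5] therefore gives a coupling $\gamma_0$ of the two measures and a function $u$ such that $u(x)-u(y)\le d_\Sigma(x,y)$ everywhere, with equality $\gamma_0$-a.e. As $u$ is constant on $\Sigma$, we may take it to vanish there. Every admissible $\gamma$ then satisfies
$$\int d_\Sigma\,d\gamma\ge\int u\,d(\varphi^+-\varphi^-)=\int d_\Sigma\,d\gamma_0,$$
so $\gamma_0$ is optimal.

Now fix any optimal plan $\gamma$ and a Borel nearest point projection $k:\bar\Omega\to\Sigma$. Following [5], set
$$\mathcal R:=\{(x,y):|x-y|<\operatorname{dist}(x,\Sigma)+\operatorname{dist}(y,\Sigma)\},\qquad\gamma_r:=\gamma\llcorner\mathcal R,$$
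$$\varphi_s^\pm:=\big(\pi^\pm_\#(\gamma-\gamma_r)\big)\llcorner(\bar\Omega\setminus\Sigma),\qquad\varphi_s:=\varphi_s^++\varphi_s^-,\qquad\psi:=k_\#\varphi_s.$$
Thus $\varphi_s(\Sigma)=0$. For the particular choice $\gamma=\gamma_0$ we also have $\varphi_s\le\varphi^++\varphi^-$. Finally, let
$$F(S):=\int\operatorname{dist}(x,S)\,d\varphi_s(x),\qquad\nu(x):=\frac{x-k(x)}{|x-k(x)|}\quad(x\notin\Sigma).$$

**Lemma 3.1.** *The set $\Sigma$ minimizes $F$ among all continua $S\subset\mathbb R^n$ with $\mathcal H^1(S)\le\alpha$. Moreover, $\varphi_s\ne0$.*

PROOF: No pair in $\mathcal R$ has a component in $\Sigma$. Hence
$$\pi^+_\#\gamma_r-\pi^-_\#\gamma_r+\varphi_s^+-\varphi_s^-=\varphi^+-\varphi^-\quad\text{on all of }\bar\Omega. \tag{6}$$
Indeed, off $\Sigma$ this is (1), and on $\Sigma$ every term vanishes.

Let $S\subset\bar\Omega$ be a continuum with $\mathcal H^1(S)\le\alpha$, and let $k_S$ be a Borel nearest point projection onto it. By (6), the plan $\gamma_r+(\mathrm{id},k_S)_\#\varphi_s^++(k_S,\mathrm{id})_\#\varphi_s^-$ is admissible for $S$. Therefore
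$$\int|x-y|\,d\gamma_r+F(\Sigma)=MK(\varphi^+,\varphi^-,\Sigma)\le\int d_S\,d\gamma_r+F(S). \tag{7}$$
Since $d_S(x,y)\le|x-y|$, we get $F(\Sigma)\le F(S)$. A continuum $S\subset\mathbb R^n$ can first be projected onto the convex set $\bar\Omega$, which increases neither its length nor $F$.

Suppose $\varphi_s=0$. By (6) and $\varphi^+\ne\varphi^-$, the support of $\gamma_r$ contains a pair $(x_0,y_0)$ with $x_0\ne y_0$. Take for $S$ a nondegenerate subsegment of $[x_0,y_0]$ of length at most $\alpha$. Then $d_S(x,y)<|x-y|$ near $(x_0,y_0)$. As $F\equiv0$, this contradicts (7). $\square$

## 4. Basic properties of optimal sets

**Theorem 4.1.** *Under (3), $\mathcal H^1(\Sigma)=\alpha$, and $\varphi_s$-a.e. point has a unique nearest point in $\Sigma$.*

PROOF: Pick $x_0\in\operatorname{supp}\varphi_s\setminus\Sigma$. If $\mathcal H^1(\Sigma)<\alpha$, we can add to $\Sigma$ a short initial piece of the segment $[k(x_0),x_0]$. This lowers the distance function near $x_0$, and hence lowers $F$, contrary to Lemma 3.1.

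Next, let $e$ be a coordinate vector. For $t=1/j$, consider
$$q_j(x):=\frac{\operatorname{dist}(x,\Sigma+te)+\operatorname{dist}(x,\Sigma-te)-2\operatorname{dist}(x,\Sigma)}{t}.$$
We have $|q_j|\le2$, and $\int q_j\,d\varphi_s\ge0$ by Lemma 3.1. Fatou's lemma gives $\int\limsup_jq_j\,d\varphi_s\ge0$. If $y,y'\in\Sigma$ are nearest points to $x\notin\Sigma$, possibly equal, then (4) yields
$$\limsup_jq_j(x)\le\frac{e\cdot(y-y')}{\operatorname{dist}(x,\Sigma)}.$$
So this upper limit is never positive, and it is negative whenever two nearest points have different $e$-coordinates. The latter can happen only on a $\varphi_s$-null set, for each of the $n$ choices of $e$. $\square$

Define
$$\lambda:=\frac1\alpha\int\nu(x)\cdot k(x)\,d\varphi_s(x). \tag{8}$$
This number acts as a Lagrange multiplier for all nearby competitors, whatever their topology.

**Proposition 4.1.** *Let $\varepsilon_j\to0^+$ and $c\in\mathbb R$. Let $\Sigma_j\subset\mathbb R^n$ be continua with $d_H(\Sigma_j,\Sigma)\to0$ and $\mathcal H^1(\Sigma_j)\le\alpha+c\varepsilon_j+o(\varepsilon_j)$. Then*
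$$\liminf_j\frac{F(\Sigma_j)-F(\Sigma)}{\varepsilon_j}\ge-c\lambda.$$

PROOF: Choose $s_j=1-c\varepsilon_j/\alpha+o(\varepsilon_j)$ such that the dilated set $s_j\Sigma_j$ has length at most $\alpha$. Then $F(\Sigma)\le F(s_j\Sigma_j)$.

Let $x\notin\Sigma$ have a unique nearest point in $\Sigma$, and let $y_j\in\Sigma_j$ be nearest to $x$. Every limit point of $(y_j)$ is a point of $\Sigma$ nearest to $x$, so $y_j\to k(x)$. Applying (4) with $v=x-y_j$ and $w=(1-s_j)y_j$, we find
$$\limsup_j\frac{\operatorname{dist}(x,s_j\Sigma_j)-\operatorname{dist}(x,\Sigma_j)}{\varepsilon_j}\le\frac c\alpha\,\nu(x)\cdot k(x).$$
These quotients are bounded uniformly in $x$ and $j$. Theorem 4.1 and Fatou's lemma give $\limsup_j\big(F(s_j\Sigma_j)-F(\Sigma_j)\big)/\varepsilon_j\le c\lambda$, and the claim follows. $\square$

**Corollary 4.1.** *We have $\lambda\ge0$, and every Lipschitz field $X:\mathbb R^n\to\mathbb R^n$ satisfies*
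$$\int\nu(x)\cdot X(k(x))\,d\varphi_s(x)=\lambda\int_\Sigma\operatorname{div}^\Sigma X\,d\mathcal H^1. \tag{9}$$

PROOF: Taking $\Sigma_j=\Sigma$ and $c=1$ in Proposition 4.1 gives $\lambda\ge0$. Now take $\Sigma_j=(\mathrm{id}+\varepsilon_jX)(\Sigma)$. By (5), the proposition applies with $c=\int_\Sigma\operatorname{div}^\Sigma X\,d\mathcal H^1$. Since $k(x)+\varepsilon_jX(k(x))\in\Sigma_j$, inequality (4) and Fatou's lemma give
$$\limsup_j\frac{F(\Sigma_j)-F(\Sigma)}{\varepsilon_j}\le-\int\nu\cdot X(k)\,d\varphi_s.$$
This proves "$\le$" in (9). Replacing $X$ by $-X$ gives equality. $\square$

## 5. Positivity of the multiplier

**Theorem 5.1.** *Under (3), $\lambda>0$.*

PROOF: Suppose that $\lambda=0$. We first show that $\Sigma$ is flat to second order in the directions from which mass arrives. Passengers can then walk to a nearby crest of a corrugation at little extra cost.

*Step 1. For $\varphi_s$-a.e. $x$ there is a finite $C(x)\geq0$ such that*
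$$-\nu(x)\cdot(z-k(x))\le C(x)\,|z-k(x)|^2\qquad\text{for all }z\in\Sigma. \tag{10}$$

For $y\in\Sigma$, consider the convex cone
$$N_y:=\{v\in\mathbb R^n:\ \text{for some }C\in\mathbb N,\ \ v\cdot(z-y)\le C|z-y|^2\text{ for all }z\in\Sigma\}.$$
Expanding $|x-z|^2\ge|x-k(x)|^2$ shows that $\nu(x)\in N_{k(x)}$. We must prove that $-\nu(x)\in N_{k(x)}$ almost everywhere. The least $C(x)\in\mathbb N\cup\{\infty\}$ that works in (10) is a Borel function of $x$, so we may argue fibre by fibre.

Disintegrate $\varphi_s=\int\varphi_y\,d\psi(y)$, where $\varphi_y$ is a probability measure concentrated on $k^{-1}(y)\setminus\Sigma$. By (9), the vector measure $k_\#(\nu\varphi_s)$ vanishes. This means that
$$\int\nu\,d\varphi_y=0\qquad\text{for }\psi\text{-a.e. }y.$$
Fix such a $y$, and let $V$ be the smallest linear subspace containing $\nu(x)$ for $\varphi_y$-a.e. $x$.

If the convex cone $N_y\cap V$ were a proper subset of $V$, it would lie in a half-space $\{v:w\cdot v\ge0\}$ with $w\in V\setminus\{0\}$. The function $w\cdot\nu$ would then be nonnegative $\varphi_y$-a.e. and have integral zero. It would thus vanish $\varphi_y$-a.e., contrary to the minimality of $V$. Hence $V\subset N_y$, which proves (10).

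*Step 2. The corrugation.* Since $\varphi_s\ne0$, there is a unit vector $e$ with $\int|\nu\cdot e|\,d\varphi_s>0$. Put $K(x):=36\,C(x)+25/\operatorname{dist}(x,\Sigma)$, which is finite $\varphi_s$-a.e. By dominated convergence, we can fix $M>0$ so large that
$$\eta:=\int\min\Big\{3,\ \frac{K(x)}M-|\nu(x)\cdot e|\Big\}\,d\varphi_s(x)<0.$$

Let $0<\delta<\min\{1/M,\operatorname{diam}\Sigma/4\}$. Choose a maximal set $P\subset\Sigma$ of points at mutual distances at least $4\delta$, and set
$$g:=\operatorname{dist}(\cdot,P)-\delta.$$
The function $g$ is 1-Lipschitz. Every point of $\Sigma$ is within $4\delta$ of $P$, so $|g|\le3\delta$ on $\Sigma$. For $p\in P$ we have $g(p)=-\delta$, while $g=\delta$ on the sphere $\partial B_{2\delta}(p)$, which meets $\Sigma$ by connectedness. Consequently,
$$g\text{ takes both values }\delta\text{ and }-\delta\text{ on }\Sigma\cap\bar B_{6\delta}(y),\quad\text{for every }y\in\Sigma. \tag{11}$$

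Let $X:=\pm M\delta\,g\,e$, with the sign chosen so that $\int_\Sigma\operatorname{div}^\Sigma X\,d\mathcal H^1\le0$. Set $\Sigma_\delta:=(\mathrm{id}+X)(\Sigma)$. The bound on $g$ and (5) give
$$d_H(\Sigma_\delta,\Sigma)\le3M\delta^2,\qquad\mathcal H^1(\Sigma_\delta)\le\alpha+\tfrac12\alpha M^2\delta^2. \tag{12}$$

*Step 3. The gain.* Let $x\notin\Sigma$ satisfy (10), and write $y=k(x)$, $\nu=\nu(x)$. Whichever sign was chosen, (11) provides $z\in\Sigma$ with
$$|z-y|\le6\delta,\qquad|X(z)|=M\delta^2\le\delta,\qquad\nu\cdot X(z)=M\delta^2|\nu\cdot e|.$$
Apply (4) with $v=x-y$ and $w=y-z-X(z)$, and then use (10):
$$\begin{aligned}\operatorname{dist}(x,\Sigma_\delta)-\operatorname{dist}(x,\Sigma)&\le-\nu\cdot(z-y)-\nu\cdot X(z)+\frac{(7\delta)^2}{2|x-y|}\\&\le\delta^2\big(K(x)-M|\nu\cdot e|\big).\end{aligned}$$
By (12), the left-hand side is also at most $3M\delta^2$. Integrating the smaller of the two bounds, we obtain
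$$F(\Sigma_\delta)-F(\Sigma)\le\eta\,M\delta^2.$$
On the other hand, by (12), Proposition 4.1 applies along any sequence $\delta_j\to0^+$, with $\varepsilon_j=M\delta_j^2$ and $c=\alpha M/2$. It gives $\eta\ge-c\lambda=0$, a contradiction. $\square$

## 6. Absence of loops and noncut points

**Theorem 6.1.** *Under (3), $\Sigma$ is a finite tree. In particular, it contains no simple closed curve and $\mathbb R^n\setminus\Sigma$ is connected. Every noncut point $a\in\Sigma$ satisfies $\psi(\{a\})\ge\lambda>0$, so there are at most $\psi(\Sigma)/\lambda$ such points.*

We use one comparison lemma, which will also serve for branching points.

**Lemma 6.1.** *Let $\varepsilon_j\to0^+$ and $\beta>0$. Let $U_j\subset\Sigma$ be Borel sets and $\Sigma_j\supset\Sigma\setminus U_j$ be continua with $d_H(\Sigma_j,\Sigma)\le\varepsilon_j$ and $\mathcal H^1(\Sigma_j)\le\alpha-\beta\varepsilon_j$. Then*
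$$\liminf_j\psi(U_j)\ge\beta\lambda.$$
*In particular, $\liminf_j\psi(U_j)\ge\lambda$ if each $U_j$ is nonempty, connected and open in $\Sigma$, each $\Sigma\setminus U_j$ is a continuum, and $\operatorname{diam}U_j\to0$.*

PROOF: Passing from $\Sigma$ to $\Sigma_j$ increases the distance from $x$ by at most $\varepsilon_j$, and does not increase it unless $k(x)\in U_j$. Thus $F(\Sigma_j)-F(\Sigma)\le\varepsilon_j\psi(U_j)$, and we apply Proposition 4.1 with $c=-\beta$.

For the last assertion, take $\Sigma_j=\Sigma\setminus U_j$, $\varepsilon_j=\operatorname{diam}U_j>0$ and $\beta=1$. The length bound follows from (i). The distance bound holds because $\Sigma$ is connected, so that $\bar U_j$ meets $\Sigma_j$. $\square$

PROOF OF THEOREM 6.1: Choose a dense sequence $(a_j)$ in $\Sigma$ that includes all atoms of $\psi$, and let $T_1:=\{a_1\}$. If $a_{j+1}\in T_j$, set $T_{j+1}:=T_j$. Otherwise, follow an arc in $\Sigma$ from $a_{j+1}$ towards $a_1$ until it first meets $T_j$, and attach this subarc to $T_j$ to form $T_{j+1}$. The $T_j$ are increasing finite trees with $d_H(T_j,\Sigma)\to0$. By (iii),
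$$\mathcal H^1(\Sigma\setminus T_j)\to0.$$

Suppose that $T_j\ne\Sigma$ for all $j$, and let $U_j$ be a component of $\Sigma\setminus T_j$. Since $\Sigma$ is locally connected and connected, every such component is open in $\Sigma$ and has a limit point in $T_j$. Hence $\Sigma\setminus U_j$, the union of $T_j$ and the other components, is a continuum. Also $\operatorname{diam}U_j\le\mathcal H^1(U_j)\to0$. Lemma 6.1 gives
$$\liminf_j\psi(U_j)\ge\lambda>0.$$

Along a subsequence, $U_j\subset B_{r_j}(a)$ for some $a\in\Sigma$ and $r_j\to0$. If $a$ is an atom of $\psi$, then for large $j$ it lies in $T_j$, hence outside $U_j$. Whether or not it is an atom, we therefore have, for large $j$,
$$\psi(U_j)\le\psi(B_{r_j}(a)\setminus\{a\})\to0.$$
This contradiction shows that $\Sigma=T_j$ for some $j$.

A noncut point $a$ is now an endpoint of a finite tree. Applying Lemma 6.1 to half-open terminal arcs decreasing to $\{a\}$ gives $\psi(\{a\})\ge\lambda$. $\square$

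The last condition in (3) cannot simply be dropped.

**Example 6.1.** Let $S\subset\Omega$ be a circle of length $\alpha$, and let $\varphi^+=\mathcal H^1\llcorner S$ and $\varphi^-=0$. Then $S$ has zero cost, so it is optimal.

## 7. Branching points

**Theorem 7.1.** *Under (3), $\Sigma$ has finitely many branching points, all of order three. For each of them, say $a$, the set $k^{-1}(a)$ lies in an affine subspace of dimension $n-2$ through $a$.*

PROOF: Finiteness follows from Theorem 6.1. Let $a$ have order $m\ge3$. For small $r>0$, let $a+re_i(r)$ be the first point at which the $i$-th branch from $a$ meets $\partial B_r(a)$. Let $A_i(r)$ be the open arc between $a$ and this point. These arcs are disjoint, have length at least $r$, lie in $B_r(a)\setminus\{a\}$, and consist of points of order two. We let $r\to0$ along a sequence for which each $e_i(r)$ converges to a unit vector $e_i$.

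*Step 1. We have $e_i\cdot e_l\le-1/2$ for $i\ne l$.* Suppose, say, that $e_1\cdot e_2>-1/2$. Then $w:=e_1+e_2$ satisfies $|w|>1$. The function
$$h(t):=t|w|+|e_1-tw|+|e_2-tw|$$
has $h(0)=2$ and $h'(0)=|w|-|w|^2<0$. Fix $t\in(0,1/2)$ and $\beta>0$ with $h(t)<2-\beta$.

Remove $A_1(r)\cup A_2(r)$ from $\Sigma$, and join $a+rtw$ by segments to $a$, $a+re_1(r)$ and $a+re_2(r)$. The result is a continuum, of length at most $\alpha-\beta r$ for small $r$. It contains $a$ and agrees with $\Sigma$ outside $\bar B_r(a)$, so its Hausdorff distance from $\Sigma$ is at most $r$. Lemma 6.1 yields the contradiction
$$0<\beta\lambda\le\lim_{r\to0}\psi(B_r(a)\setminus\{a\})=0.$$

*Step 2.* It follows that
$$0\le|e_1+\dots+e_m|^2\le m-\frac{m(m-1)}2=\frac{m(3-m)}2.$$
Thus $m=3$ and $e_1+e_2+e_3=0$. In particular, the three unit vectors span a plane.

If $k(x)=a$, then $|x-a|\le|x-a-re_i(r)|$, that is, $(x-a)\cdot e_i(r)\le r/2$. In the limit, the three numbers $(x-a)\cdot e_i$ are nonpositive. Their sum is zero, so they all vanish, and $x-a$ is orthogonal to that plane. $\square$

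## 8. Curvature measure and regularity

As in [5], the generalized mean curvature of $\Sigma$ is the distribution
$$\langle X,H\rangle:=\int_\Sigma\operatorname{div}^\Sigma X\,d\mathcal H^1,\qquad X\in C_0^\infty(\mathbb R^n;\mathbb R^n).$$

**Theorem 8.1.** *Under (3), $H$ is a finite vector measure with $|H|\le\psi/\lambda$. If moreover $n=2$ or $\varphi^\pm\ll\mathcal L^n$, then $H(\{a\})=0$ at every branching point $a$.*

PROOF: By (9) and Theorem 5.1, $H=\lambda^{-1}k_\#(\nu\varphi_s)$. Since $|\nu|=1$, this proves the first assertion.

Let $a$ be a branching point. If $n=2$, Theorem 7.1 gives $k^{-1}(a)=\{a\}$, so $\psi(\{a\})\le\varphi_s(\Sigma)=0$. If $\varphi^\pm\ll\mathcal L^n$, we use the plan $\gamma_0$, as we may because $H$ does not depend on the plan. Then $\varphi_s\ll\mathcal L^n$, and Theorem 7.1 again gives $\psi(\{a\})=0$. In both cases $H(\{a\})=0$. $\square$

The last property follows by testing (9) with a radial field, as in the usual monotonicity formula.

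**Theorem 8.2.** *Under (3), $\Sigma$ is Ahlfors regular. More precisely, for $a\in\Sigma$ and $0<r\le\operatorname{diam}\Sigma/2$,*
$$r\le\mathcal H^1(\Sigma\cap B_r(a))\le\frac{3\psi(\Sigma)}\lambda\,r.$$

PROOF: By connectedness, the 1-Lipschitz function $z\mapsto|z-a|$ maps $\Sigma\cap B_r(a)$ onto $[0,r)$. This gives the lower bound.

For the upper bound, take $X(z):=(z-a)/\sqrt{r^2+|z-a|^2}$. Then $|X|\le1$ and
$$\operatorname{div}^\Sigma X(z)=\frac{r^2+|z-a|^2-((z-a)\cdot\tau)^2}{(r^2+|z-a|^2)^{3/2}}\ge\frac{r^2}{(r^2+|z-a|^2)^{3/2}}.$$
The last expression is positive everywhere and exceeds $1/(3r)$ on $B_r(a)$. Hence (9) gives $\lambda\,\mathcal H^1(\Sigma\cap B_r(a))/(3r)\le\psi(\Sigma)$. $\square$

## References

[1] G. Alberti and M. Ottolini. On the structure of continua with finite length and Gołąb's semicontinuity theorem. *Nonlinear Anal.*, 153:35–55, 2017.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

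[3] G. Buttazzo, E. Mainini, and E. Stepanov. Stationary configurations for the average distance functional and related problems. arXiv:1401.0394.

[4] G. Buttazzo, E. Oudet, and E. Stepanov. Optimal transportation problems with free Dirichlet regions. *Progr. Nonlinear Differential Equations Appl.*, 51:41–65, 2002.

[5] G. Buttazzo and E. Stepanov. Optimal transportation networks as free Dirichlet regions for the Monge-Kantorovich problem. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 2(4):631–678, 2003. Cited according to the preprint of January 26, 2003.

[6] S. Delattre and A. Fischer. On principal curves with a length constraint. arXiv:1707.01326.

[7] T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Ann. Statist.*, 24:1511–1520, 1996.

[8] A. Hatcher. *Algebraic Topology.* Cambridge University Press, 2002.

[9] S. Kirov and D. Slepčev. Multiple penalized principal curves: analysis and computation. arXiv:1512.05010.

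[10] K. Kuratowski. *Topology*, volume II. Academic Press, 1968.

[11] X. Y. Lu and D. Slepčev. Properties of minimizers of average-distance problem via discrete approximation of measures. *SIAM J. Math. Anal.*, 45:3114–3131, 2013.

[12] L. D. O'Brien. On the structure of optimal free Dirichlet regions in mass transportation problems. arXiv:2606.30826, 2026.

[13] L. O'Brien, F. Kobayashi, and Y.-H. Kim. Structure of average distance minimizers in general dimensions. arXiv:2503.23256, 2025.

[14] E. Paolini and E. Stepanov. Qualitative properties of maximum distance minimizers and average distance minimizers in $\mathbb R^n$. *J. Math. Sci. (N.Y.)*, 122:3290–3309, 2004.

[15] E. Stepanov. Partial geometric regularity of some optimal connected transportation networks. *J. Math. Sci. (N.Y.)*, 132(4):522–552, 2006.

[16] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
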